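# Memory Lower Bounds for Ranking Edge Conductances Using MCMC

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how long an algorithm with limited memory must watch one random walk to find edges of extreme effective conductance. The algorithm sees each visited node and its neighbors, but cannot steer or restart the walk. The graphs are unweighted, have $n$ nodes, and have degrees and mixing time bounded by a sufficiently large fixed power of $\log n$. With $S=n^\gamma$ bits, $0<\gamma<1$, finding an edge whose conductance is within a fixed factor $\alpha>1$ of the largest takes $n^{1+o(1)}(n/S)$ steps in the worst case. This is also the cost of estimating every edge. For the smallest conductance the answer is $n^{1+o(1)}(n/S)^{\min\{1,2/\alpha\}}$, with a transition at $\alpha=2$. The lower bounds hold for infinitely many $n$ and allow unlimited computation.**

## I. Introduction

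Replace each edge of a graph by a unit resistor. The effective conductance $G_{ij}$ is the current that flows when nodes $i$ and $j$ are held one volt apart. Edges of large conductance join nodes that are well connected by other routes. Edges of small conductance are the ones that a spectral sparsifier samples most heavily [2].

Bora, Borkar, Garg and Sundaresan [1] proposed to estimate all edge conductances from one long random walk. Their algorithm, **VisitBeforeReturn**, records how often the walk reaches $j$ between consecutive visits to $i$. They name low memory use as an advantage of this approach. They also argue, with experiments, that it is well suited to finding the $k$ edges of largest conductance, since ranking is usually cheaper than estimation. They hope for a nearly linear number of steps on graphs with polylogarithmic degrees and mixing time.

The algorithm keeps counters for every edge, even when only one edge is to be reported. We ask how much of this memory is needed on that class of graphs. We show that a walk of nearly linear length requires nearly linear memory, whatever the algorithm. We also find the optimal exponent of the walk length at every polynomial memory size below that.

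The two ends of the ranking behave differently. Finding one edge of nearly largest conductance is essentially as hard as estimating all edges. At the other end, an edge of small conductance occasionally reveals itself through a long run of quick returns to one endpoint. Waiting for such runs improves the exponent exactly when the permitted approximation factor exceeds 2.

### A. Basic definitions and notations

Graphs $G=(V,E)$ are simple and unweighted, with $V=\{1,\dots,n\}$ and $m=|E|$. As in [1], $\partial_i$ is the set of neighbors of $i$, $d_i=|\partial_i|$, and $\pi_i=d_i/(2m)$. The simple random walk $(X_t,t\ge1)$ starts from $\pi$, and $t_{mix}$ is its mixing time at total variation distance $1/4$. Let $\mathcal G_n(c)$ be the class of connected nonbipartite graphs with
$$d_{max}\le \log^c n,\qquad t_{mix}\le\log^c n .$$
Here $\log$ has base 2. The notation $\widetilde O$ hides powers of $\log n$ and dependence on fixed parameters. We take $n$ sufficiently large throughout.

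A *return path* from $i$ is the part of the walk between consecutive visits to $i$. It contains $j$ with probability
$$p_{ij}=G_{ij}/d_i; \tag{1}$$
see [3, Ch. 9]. For an edge, $1\le G_{ij}\le\min\{d_i,d_j\}$.

An *$S$-bit observer* has $2^S$ states. At step $t$ it receives $(X_t,\partial_{X_t})$ and updates its state. After $T$ steps it outputs $k$ distinct edges, determined by its state. The update and output rules are arbitrary. They may depend on $t$ and on a free random string independent of the input. VisitBeforeReturn can be run by an observer with $O(m\log(nT))$ bits.

Fix $\alpha>1$. We consider two problems.

- In $\mathrm{Top}(k,\alpha)$, an edge is *acceptable* if its conductance is at least $1/\alpha$ times the $k$th largest edge conductance.
- In $\mathrm{Bottom}(k,\alpha)$, an edge is *acceptable* if its conductance is at most $\alpha$ times the $k$th smallest.

Let $f_k(T)$ be the fraction of output edges that are acceptable. For Top, this is at least the fraction of exactly identified edges plotted in [1, Sec. III-B]. Define
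$$\rho_*=\begin{cases}1&\text{for Top},\\ \min\{1,2/\alpha\}&\text{for Bottom}.\end{cases}$$

### B. Related work

Local algorithms [4], [5] estimate an effective resistance using short walks from chosen nodes. On $\mathcal G_n(c)$, applying [5] to each edge solves both problems with $\widetilde O(n)$ queries and $\widetilde O(k)$ bits. Our bounds thus measure the cost of relying on one uninterrupted walk. Known query lower bounds for effective resistance [6], [7] do not restrict memory, so they cannot exceed the size of the graph. Ours reach nearly its square. Shen et al. [8] prove a space–time tradeoff with random-walk queries for a different problem, distinguishing one cluster from two.

The closest model is that of Raz and Zhan [9], where a small-space algorithm receives random coordinates of a fixed string. Dinur [10] proved quadratic bounded-error tradeoffs there for majority and for functions of linear total influence.

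The closest methods are those for locating a planted coordinate with limited communication or memory [11]–[13]. In particular, Garg et al. [13] assume independent null samples and a bounded likelihood ratio between the averaged planted law and the null law. Our setting has neither property. The unplanted parts of the graph also stay fixed throughout the walk, and rare observations with large likelihood ratio determine the exponent $2/\alpha$. Lemma 5 handles both features.

Three ingredients are borrowed. Lemma 4 is a known form of Hellinger subadditivity [14], [15], which we prove for completeness. The random-order chain rule in Lemma 5 is the argument behind the area theorem of coding theory [16]. Hiding a parity in the crossings of two parallel paths is familiar from streaming lower bounds such as [17].

## II. The ranking algorithms and their optimality

Our main result applies to every observer.

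*Theorem 1 (Lower bound):* There is an absolute constant $c_0$ with the following property. Fix $\alpha>1$, either of the two problems, and $0<\rho<\rho_*$. For infinitely many $n$, all $1\le k\le S\le n$ and all $T\ge1$, every $S$-bit observer satisfies
$$\mathbb E f_k(T)=\widetilde O\left(\Big(1+\frac Tn\Big)\Big(\frac Sn\Big)^{\rho}\right)$$
on some graph in $\mathcal G_n(c_0)$. □

The graphs are built in Section III, and the proof is in Appendix A.

We next describe algorithms that attain this exponent on $\mathcal G_n(c)$. Put
$$\Delta=\lceil\log^c n\rceil,\qquad \epsilon=\frac1{\log n},\qquad \tau=\Delta\lceil2\log n\rceil,\qquad \ell=\lceil30\Delta\epsilon^{-2}\ln n\rceil,$$
$$T_0=(\tau+1)\lceil20n\Delta^2\ln n\rceil,\qquad B=\lfloor S/\log^2n\rfloor,\qquad \sigma=\frac{B}{12T_0}.$$

To *verify* a list of edges, watch the next $(\ell+1)T_0$ steps. For each listed edge $(i,j)$, estimate $G_{ij}$ by $d_i$ times the fraction of the first $\ell$ return paths from $i$ that contain $j$. This is a one-sided VisitBeforeReturn restricted to the list. Both algorithms retain, and finally output, the $k$ distinct edges with the best estimates seen so far.

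The first algorithm, **Scan**, splits the nodes into groups of size $\lfloor B/\Delta\rfloor$. For each group, it collects the incident edges during $T_0$ steps and then verifies them. The second is for Bottom with $\alpha>2$.

**Algorithm: ScreenAndVerify**

---

For each threshold $\Gamma\in\{1,1+\epsilon,(1+\epsilon)^2,\dots\}$ up to $\alpha\Delta$, repeat the following round $\lceil\sigma^{-2/\alpha}\log^2n\rceil$ times.

1) Start with an empty list.
2) During the next $T_0$ steps, each move $j\to i$ opens a *trial* for the edge $(i,j)$.
   a) Set $\ell_i=0$ if $d_i\le\Gamma$. Otherwise let $\ell_i$ be the least integer with $(1-\Gamma/d_i)^{\ell_i}\le\sigma$.
   b) The trial *passes* if each of the next $\ell_i$ return paths from $i$ avoids $j$ and has length at most $\tau$.
   c) If it passes, add the edge to the list, unless the list already holds $2B$ distinct edges.
3) Wait for the open trials to finish, and verify the list.

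---

The design rests on three observations.

1) By (1), an edge of conductance above $\Gamma$ passes a trial with probability at most $\sigma$. Such edges are unlikely to fill the list.
2) From one endpoint of every edge, a return path violates step 2(b) with probability at most about $2p_{ij}$ (Lemma 7).
3) An edge of conductance $\Gamma/\alpha$ therefore passes with probability at least of order $\sigma^{2/\alpha}$.

*Theorem 2 (Performance of the algorithms):* Fix $c>0$ and $\alpha>1$. There is a constant $c'$ such that, whenever $k\log^{c'}n\le S\le n$, either problem has an $S$-bit observer that uses
$$T=\widetilde O\big(n\,(n/S)^{\rho_*}\big)$$
steps and achieves $f_k(T)=1$ with probability at least $1-1/n$ on every graph in $\mathcal G_n(c)$. □

The proof is in Appendix B.

Take $c\ge c_0$, $S=n^\gamma$ with $0<\gamma<1$, and $k$ as in Theorem 2. Along the sizes in Theorem 1, the optimal worst-case walk lengths for achieving $\mathbb Ef_k(T)\ge1/2$ are as follows.

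| Problem | Number of steps |
|---|---|
| Top, any fixed $\alpha>1$ | $n^{2-\gamma+o(1)}$ |
| Bottom, $1<\alpha\le2$ | $n^{2-\gamma+o(1)}$ |
| Bottom, $\alpha>2$ | $n^{1+2(1-\gamma)/\alpha+o(1)}$ |

Theorem 1 also shows that $T=\widetilde O(n)$ forces $S\ge n/\log^{O(1)}n$, even for $k=1$. At that walk length, the memory of VisitBeforeReturn can be reduced by at most logarithmic factors.

The first row also gives the cost of printing constant-factor estimates of all edge conductances on a write-only tape. Scan produces such estimates. Conversely, a running maximum of the printed values solves Top for $k=1$ and a constant $\alpha$, using $O(\log n)$ extra bits.

There are limitations. We determine the exponent but not the logarithmic factors, and our constant $c_0$ is large. The lower bound does not cover algorithms that steer the walk or consult neighbor lists away from its current position.

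## III. The hard examples

### A. Construction

Let $L$ be a large integer, $N=2^L$ and $w=L^5$. For integers $b,u\ge2$ specified below, put
$$\lambda=L(b+u-1)-2b+2.$$
All node labels are fixed and known to the observer.

*Backbone.* Take a hub $h_a$ for each $a\in\{0,1\}^L$. For each pair of indices differing in one coordinate, add $L^7$ disjoint cliques of size $b$, and join all their nodes to both hubs.

*Cables.* A cable between terminals $x$ and $y$ has *layers* $l=1,\dots,\lambda-1$. Layer $l$ consists of two groups $(l,0)$ and $(l,1)$, each of $b$ new nodes. The cable carries two bits $\xi,\xi'$, and its edges are as follows.

- Join $x$ to all of $(1,0)$ and $(\lambda-1,0)$. Join $y$ to all of $(1,1)$ and $(\lambda-1,1)$.
- Join $(u,z)$ completely to $(u+1,z\oplus\xi)$. Join $(\lambda-u-1,z)$ completely to $(\lambda-u,z\oplus\xi')$. These are the two *switches*.
- Between all other consecutive layers, join $(l,z)$ completely to $(l+1,z)$.

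A cable thus consists of two strands. It is *live* if $\xi\oplus\xi'=1$, in which case both strands run from $x$ to $y$. Otherwise it is *dead*, and each strand has both ends at the same terminal.

*Gadgets.* Gadget $a$ has three terminals: the hub $h_a$ and two new nodes $i_a,j_a$. It contains the *special edge* $e_a=(i_a,j_a)$ and $w$ cables between each pair of terminals. Its *wiring* $W_a$ is the collection of its cable bits. No degree depends on the wiring.

### B. The random wiring

Within a gadget of a given type, cables are independent. In each cable, $\xi$ is uniform and independent of whether the cable is live. There are two types, with the following probabilities that a cable is live.

| Type | Cable $i_aj_a$ | Cable $i_ah_a$ or $j_ah_a$ |
|---|---|---|
| Planted, with law $\nu$ | $0$ | $q$ |
| Decoy, with law $\mu_0$ | $\beta q$ | $q^2$ |

*Example 1: Largest conductances.* Take $b=u=2$ and $\beta=0$.

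*Example 2: Smallest conductances.* Take $b=L^2$, $u=L^7$, and a constant $\beta$ with $\alpha/2<\beta<1/\rho$.

Put $r=\rho/(1-\rho)$. In both examples, fix $q>0$ so small that $q<1/\alpha$, $\beta q<1$, and
$$(1-\beta q)^{-r}+(1-q)^{1+r}(1-q^2)^{-r}<2. \tag{2}$$
This is possible because the left side is $2+(r\beta-1-r)q+O(q^2)$ and $\beta<(1+r)/r$.

Suppose $k\le N/(2L^2)$. Plant each gadget independently with probability $\phi=kL^2/N\le1/2$. The wirings are then independent with law $\mu=(1-\phi)\mu_0+\phi\nu$.

Call an outcome *typical* if two conditions hold. First, at least $k$ gadgets are planted. Second, for every pair of terminals in every gadget, the number of live cables is within a factor $1\pm1/L$ of its mean given the gadget's type.

*Lemma 3:* An outcome is typical with probability at least $1-1/N$. A typical graph has $N\le n\le NL^{O(1)}$ and belongs to $\mathcal G_n(c_0)$ for an absolute constant $c_0$. Its acceptable edges, for Top in Example 1 and for Bottom in Example 2, are all special edges of planted gadgets. □

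Here is the intuition for Example 2. A planted edge of conductance $G$ owes it to two links of conductance about $2G$ in series through the hub. A decoy has a direct link of conductance about $\alpha G$. The walk therefore escapes from $i_a$ at rates in the ratio $2:\alpha$. A stay that has probability $S/n$ at a decoy has probability about $(S/n)^{2/\alpha}$ at a planted gadget. The switches prevent the neighbor lists from giving a substantially better test.

## IV. Conclusion

On graphs with polylogarithmic degrees and mixing time, we found the exponent of the tradeoff between memory and walk length at both ends of the conductance ranking. For the largest conductances, running VisitBeforeReturn on one batch of edges at a time has the optimal exponent. For the smallest conductances, the same holds up to approximation factor 2. Beyond that factor, screening by runs of quick returns is optimal. The corresponding tradeoffs for slowly mixing graphs remain open.

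## Appendix A: Proof of the lower bound

*Proof of Lemma 3:* By Chernoff's bound, fewer than $k$ gadgets are planted with probability $e^{-\Omega(L^2)}$. Each of the $3N$ cable counts is atypical with probability $e^{-\Omega(L^3)}$. This proves the first assertion. Assume from now on that the outcome is typical.

By symmetry, a strand behaves as a path with conductances $b,b^2,\dots,b^2,b$. Measure *depth* from either end. The resistance up to depth $l$, for $1\le l<\lambda$, and the total resistance are
$$R_l=\frac{b+l-1}{b^2},\qquad R=\frac{2b+\lambda-2}{b^2}=LR_u. \tag{3}$$
Put $g=2w/R$. Then $g=8L^4/3$ in Example 1 and $g\sim2L$ in Example 2.

Dead cables carry no current between terminals, and $h_a$ separates its gadget from the rest of the graph. The series and parallel laws give
$$G_{i_aj_a}=\begin{cases}(1+o(1))\,gq/2&\text{if $a$ is planted},\\ (1+o(1))\,g(\beta q+q^2/2)&\text{otherwise}.\end{cases}$$

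In Example 1, planted values exceed decoy values by a factor tending to $1/q>\alpha$. Every nonspecial edge has an endpoint of degree at most 4, and so has conductance at most 4.

In Example 2, decoy values exceed planted values by a factor tending to $2\beta+q>\alpha$. Every nonspecial edge lies in a copy of $K_{b,b}$ or $K_{b+1}$, whose edge conductances are $b^2/(2b-1)$ and $(b+1)/2$. By Rayleigh monotonicity its conductance is at least $b/2$, and $b/g\to\infty$.

Since at least $k$ gadgets are planted, the assertion about acceptable edges follows in both examples.

The bounds on $n$ and on the degrees are immediate. For the mixing time, let *cell* $a$ consist of gadget $a$ and the cliques attached to $h_a$, with their edges to both hubs. Each cell is connected, has $L^{O(1)}$ nodes, and contains a triangle. Each edge lies in at most two cells. For $f:V\to\mathbb R$, write
$$\mathcal E^{\pm}(f)=\sum_{(x,y)\in E}(f(x)\pm f(y))^2,$$
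and let $\bar f$ be the average of $f$ over the hubs.

The hypercube Laplacian has spectral gap 2, and adjacent hubs are joined by edge-disjoint paths of length two. Hence $\sum_a(f(h_a)-\bar f)^2\le\mathcal E^-(f)$. Applying Cauchy–Schwarz along a path from each node to the hub of its cell gives
$$\sum_x d_x(f(x)-\bar f)^2\le L^{O(1)}\mathcal E^-(f).$$
Each node $x$ also lies on an odd closed walk of length $L^{O(1)}$ within a cell. The alternating sum of $f(y)+f(z)$ over its edges is $2f(x)$, so
$$\sum_xd_xf(x)^2\le L^{O(1)}\mathcal E^+(f).$$
Thus the absolute spectral gap of the walk is at least $L^{-O(1)}$. The mixing time is at most of order $\ln(4/\min_i\pi_i)$ divided by this gap [3, Ch. 12]. Hence $t_{mix}\le L^{O(1)}$, and all the exponents are absolute. ■

For discrete laws, let $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. Recall that $H$ is a metric and that $H^2\le2$. Also, $H^2$ is jointly convex, does not increase under maps, and is at most the Kullback–Leibler divergence. Information is measured in nats. From $y\le2x+2(\sqrt y-\sqrt x)^2$ we get
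$$\mathbb E_Qf\le2\,\mathbb E_Pf+2H^2(P,Q)\qquad(0\le f\le1). \tag{4}$$

*Lemma 4:* Let $P,Q$ be the path laws of two finite-state Markov chains $(M_0,\dots,M_K)$ with the same initial law and with kernels $P_t,Q_t$. Then
$$H^2(P,Q)\le10\sum_{t=1}^K\mathbb E_PH_t^2,\qquad H_t=H\big(P_t(\cdot\mid M_{t-1}),Q_t(\cdot\mid M_{t-1})\big).$$
□

*Proof:* Let $\Lambda_t$ be the likelihood ratio of $Q$ to $P$ up to time $t$. Let $\zeta$ be the first time it leaves $[1/4,4]$, or $K$ if it never does. Write $P^\zeta,Q^\zeta$ for the laws of the stopped paths. Since
$$\mathbb E_P\big[\sqrt{\Lambda_t}\mid M_0,\dots,M_{t-1}\big]=\sqrt{\Lambda_{t-1}}\,(1-H_t^2/2),$$
telescoping gives
$$H^2(P^\zeta,Q^\zeta)=2-2\,\mathbb E_P\sqrt{\Lambda_\zeta}=\sum_t\mathbb E_P\big[\mathbb I[\zeta\ge t]\sqrt{\Lambda_{t-1}}\,H_t^2\big]\le2\sum_t\mathbb E_PH_t^2 .$$
Suppose a path stopped before time $K$ has probabilities $x$ and $y$ under the two laws. Its continuations contribute at most $x+y$ to $H^2(P,Q)$. As $y/x\notin[1/4,4]$, we have $x+y\le5(\sqrt x-\sqrt y)^2$. Thus $H^2(P,Q)\le5H^2(P^\zeta,Q^\zeta)$. ■

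The next lemma bounds the effect of planting one gadget on a small memory. The symbol $\bot$ will mean that a gadget was not entered.

*Lemma 5:* Let $W=(W_1,\dots,W_N)$ have independent coordinates with law $\mu$ on a finite set, and let $\nu$ be another law on that set. Assume the following.

1) Given $W$, the discrete variables $M_0$ and $Y_{t,a}$ ($1\le t\le K$, $1\le a\le N$) are independent. The law of $M_0$ depends only on one fixed coordinate $W_{a_0}$. The law of $Y_{t,a}$ depends only on $t$, $a$ and $W_a$, and gives probability at least $3/4$ to $\bot$.
2) $M_t=F_t(M_{t-1},Y_{t,1},\dots,Y_{t,N})$ for fixed functions $F_t$. All the $M_t$ lie in a set of size at most $2^s$, where $s\ge1$.
3) Let $\bar\mu_{t,a}$ and $\bar\nu_{t,a}$ be the marginal laws of $Y_{t,a}$ when $W_a\sim\mu$ and $W_a\sim\nu$. For some $0<\rho<1$, all $t,a$, and all functions $0\le f\le1$,
$$\mathbb E_{\bar\nu_{t,a}}f\le\frac1N+4\big(\mathbb E_{\bar\mu_{t,a}}f\big)^\rho. \tag{5}$$

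Let $P$ be the law of $M_K$, and let $P_a$ be its law when $W_a$ is instead drawn from $\nu$. Then
$$\frac1N\sum_aH^2(P,P_a)=O\big(K(s/N)^\rho\big).$$
□

*Proof:* We may assume $s\le N$. Fix $t$, drop it from the notation, and write $M=M_{t-1}$ and $M'=M_t$. Throughout, $M$ is generated with all coordinates of $W$ drawn from $\mu$.

Given $(M,W)$, let $\kappa_a(y)$ be the law of $M'$ when $Y_a$ is overwritten by $y$. Put
$$c_a(y)=H^2(\kappa_a(y),\kappa_a(\bot)).$$
Let $Y_a'\sim\bar\mu_a$ be independent of everything else. We first prove that
$$\sum_a\mathbb Ec_a(Y_a)\le6s,\qquad\sum_a\mathbb Ec_a(Y'_a)\le16s. \tag{6}$$

Let $J$ be an independent uniformly random subset of the indices. We can generate $Y_a$ as $Z_a$ when $a\in J$ and as $\bot$ otherwise. Here, given $W$, the $Z_a$ are independent of each other and of $(M,J)$, and $Z_a$ takes each value other than $\bot$ with twice the probability that $Y_a$ does. In particular, $\mathbb P(Z_a=\bot\mid W)\ge1/2$.

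Define $\kappa_a^J$ and $c_a^J$ as above, conditioning also on $J$. By convexity, $c_a(y)\le\mathbb E_Jc_a^J(y)$. The function $c_a^J$ is determined by
$$U_a=\big(M,\ J\setminus\{a\},\ W_{J\setminus\{a\}}\big).$$

Fix $(M,W,J)$. Let $\kappa^J$ be the conditional law of $M'$, and let $I_a$ be the mutual information between $Y_a$ and $M'$ under this conditioning. The $Y_a$ are independent, so $\sum_aI_a\le s$. For $a\in J$,
$$I_a\ge\mathbb E_{Z_a}H^2(\kappa_a^J(Z_a),\kappa^J)\ge\tfrac12H^2(\kappa_a^J(\bot),\kappa^J).$$
The triangle inequality gives $\mathbb E_{Z_a}c_a^J(Z_a)\le2I_a+4I_a$. The event $a\in J$ has probability $1/2$ and is independent of $(U_a,Z_a)$. Therefore
$$\sum_a\mathbb Ec_a^J(Z_a)\le12s. \tag{7}$$

We next show that $U_a$ says little about $Z_a$. For $x\in[0,1]$, let $J_x$ contain each index other than $a$ independently with probability $x$, and set
$$\psi_a(x)=\mathbb E_{J_x}I(W_a;M\mid W_{J_x}).$$
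By independence of the coordinates, the information inside equals $I(W_a;M,W_{J_x})$. So $\psi_a$ is nondecreasing. Order the indices by independent uniform marks in $[0,1]$ and apply the chain rule. This gives
$$\sum_a\int_0^1\psi_a(x)\,dx=I(W;M)\le s.$$
By data processing and monotonicity,
$$\sum_aI(Z_a;U_a)\le\sum_aI(W_a;U_a)=\sum_a\psi_a(1/2)\le2s.$$

Let $Z_a'$ have the marginal law of $Z_a$ and be independent of everything else. Apply (4) to $c_a^J/2$ and the laws of $(U_a,Z_a)$ and $(U_a,Z_a')$. With (7), we obtain
$$\sum_a\mathbb Ec_a^J(Z_a')\le24s+4\sum_aI(Z_a;U_a)\le32s.$$
Since $c_a(\bot)=0$, we have $\mathbb Ec_a(Y_a)=\frac12\mathbb Ec_a(Z_a)$, and likewise for the primed variables. This proves (6).

Now let $W_a''\sim\nu$ be independent of $(M,W)$, and generate $Y_a''$ from it. Apply (5) to the deterministic function $y\mapsto\frac12\mathbb E_{M,W}c_a(y)$. By concavity and (6),
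$$\frac1N\sum_a\mathbb Ec_a(Y_a'')\le\frac2N+8\Big(\frac{8s}N\Big)^\rho. \tag{8}$$

Condition on $W$ and $W_a''$. The memory is then a Markov chain, both under $W$ and under $W$ with coordinate $a$ replaced by $W_a''$. For $a\ne a_0$ the initial laws agree. At time $t$ the two kernels are mixtures of $\kappa_a(Y_a)$ and of $\kappa_a(Y_a'')$, respectively. Comparing each with $\kappa_a(\bot)$ shows that their squared Hellinger distance has expectation at most
$$2\,\mathbb Ec_a(Y_a)+2\,\mathbb Ec_a(Y_a'').$$
Apply Lemma 4 and remove the conditioning by convexity. By (6) and (8),
$$\frac1N\sum_aH^2(P,P_a)\le\frac2N+10K\left(\frac{12s+4}N+16\Big(\frac{8s}N\Big)^\rho\right),$$
where the first term accounts for $a_0$. ■

We now check (5) for our gadgets. A step from a hub enters its gadget with probability
$$\theta=\frac{4w}{4w+L^8}\le4L^{-3}.$$
A *session* at a hub is the following experiment. With probability $1-\theta$, stop. Otherwise make one excursion of the simple random walk into the gadget and back to the hub, and repeat. A *$v$-view* is the record of $v$ successive sessions on the same wiring, including all neighbor lists seen. It equals $\bot$ if no excursion occurs.

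*Lemma 6:* Let $v\le16L^2$. For every wiring, a $v$-view equals $\bot$ with probability at least $3/4$. Its marginal laws $\bar\mu$ and $\bar\nu$ satisfy (5). □

*Proof:* The first assertion follows from $v\theta\le64/L$.

*The likelihood ratio.* A switch bit is *seen* when the walk visits either layer adjacent to that switch. Degrees do not depend on the wiring. So the probability of a view, given the wiring, is a fixed number times the indicator that the wiring agrees with the bits seen.

A single bit of a cable is uniform under both $\nu$ and $\mu_0$. Let $\bar\mu_0$ be the law of the view under $\mu_0$. It follows that $\Lambda=d\bar\nu/d\bar\mu_0$ is a product with one factor for each cable whose two bits have both been seen. Under $\nu$, the possible factors are
$$\frac1{1-\beta q},\qquad\frac{1-q}{1-q^2},\qquad\frac1q.$$
They correspond to a dead $ij$ cable, a dead cable at the hub $h$, and a live cable at $h$. We also write $\Lambda$ for the running product.

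*Trips.* Generate the view under $\nu$. Cut it into *trips*, each running from a terminal to the next visit to a terminal. A trip either crosses the special edge or enters one cable. Call it *deep* if it reaches depth $u$ in a cable. A trip that is not deep sees no bit.

The depth process has the same law for every cable, either end, and every wiring. By (3) and the gambler's ruin formula, a deep trip traverses its whole strand with probability $R_u/R=1/L$. It sees the farther switch with probability
$$\frac{R_u}{R-R_{u+1}}\le\frac1{L-2}.$$
So it sees that switch without traversing with probability $O(L^{-2})$.

*A supermartingale.* Let $z\in\{0,r\}$ and put
$$\eta_z=\tfrac12\big[(1-\beta q)^{-z}+(1-q)^{1+z}(1-q^2)^{-z}\big].$$
We have $\eta_0=1-q/2$, and $\eta_r<1$ by (2). Choose $\delta>0$ such that both are at most $1-4\delta$. Let $C\ge1$ bound the $r$th powers of the three factors above, and put $A=C/\delta$.

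Let $D$ count the deep trips so far, and let $v'$ count the sessions not yet finished. Let $\chi$ be 1 when the walk is at $i$ or $j$, and 0 when it is at $h$. Stop when $v'=0$ or $D=L^3$, which happens almost surely. We claim that, up to this time,
$$\Phi=\Lambda^zA^\chi(1+\delta/L)^D(1-2CA\theta)^{-v'}$$
is a supermartingale.

At $h$, the session ends with probability $1-\theta$, which multiplies $\Phi$ by $1-2CA\theta$. Otherwise a trip multiplies it by at most $2CA$. The expected multiplier is at most 1.

At $i$, a trip that is not deep leaves $\Phi$ unchanged. Condition on a deep trip. Its cable is uniform among the $2w$ cables at $i$. Let $\Psi\le C$ be the resulting multiplier of $\Lambda^zA^\chi$. There are three cases.

- The cable was used by an earlier deep trip, or the trip sees the farther switch without traversing. This has probability at most $L^3/(2w)+O(L^{-2})=O(L^{-2})$.
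- The cable is new and only its nearer switch is seen. Then $\Psi=1$.
- The cable is new and is traversed. This has probability $1/L-O(L^{-2})$.

In the third case, the cable's bits are independent of the past. It is an $ij$ cable or an $ih$ cable with probability $1/2+O(L^{-2})$ each. A dead cable leads back to $i$, and these outcomes contribute $\eta_z+O(L^{-2})$ to the conditional mean of $\Psi$. A live cable leads to $h$, and contributes at most $C/A=\delta$.

Combining the cases gives $\mathbb E\Psi\le1-3\delta/L+O(L^{-2})$. Hence $(1+\delta/L)\mathbb E\Psi\le1$ for large $L$. The argument at $j$ is identical, so the claim holds.

*Conclusion.* Initially $\Phi\le2$, because $v\theta=O(1/L)$. By optional stopping, its final expectation is at most 2. Let $\mathcal A$ be the event that the full view has fewer than $L^3$ deep trips. Taking $z=0$ and then $z=r$ gives
$$\bar\nu(\mathcal A^c)\le2(1+\delta/L)^{-L^3}\le1/N,\qquad\mathbb E_{\bar\mu_0}[\Lambda^{1+r};\mathcal A]=\mathbb E_{\bar\nu}[\Lambda^r;\mathcal A]\le2 .$$
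Since $1+r=1/(1-\rho)$, Hölder's inequality yields, for $0\le f\le1$,
$$\mathbb E_{\bar\nu}f\le\frac1N+\mathbb E_{\bar\mu_0}[f\Lambda;\mathcal A]\le\frac1N+2(\mathbb E_{\bar\mu_0}f)^\rho .$$
Finally $\bar\mu_0\le2\bar\mu$, because $\phi\le1/2$. This gives (5). ■

*Proof of Theorem 1:* Use Example 1 for Top and Example 2 for Bottom. We may assume $S\le N/(2L^2)$ and $T\le N^2$, since otherwise the bound is trivial. Fix the observer's random string. All bounds below are uniform in it.

The law of $X_1$ is proportional to degree, so it does not depend on the wiring. Condition on $X_1$. If it lies in a gadget $a_0$, the initial stretch up to $h_{a_0}$ depends only on $W_{a_0}$. If that hub is unreachable, start the walk there instead. This alters only atypical outcomes. If $X_1$ is in the backbone, the initial stretch is empty and $a_0$ is arbitrary.

Generate the rest of the walk in two stages. First run the simple random walk on the backbone, independently of the wiring. Then insert a session at each of its visits to a hub. Divide the backbone walk into *epochs* of $N$ hub visits each. The first $K=\lceil T/N\rceil\le N$ epochs cover all $T$ steps.

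The successive hubs form the lazy walk on the hypercube. Its $t$-step return probability is at most $1/N+(1-1/L)^t$. From any start, the expected number of visits to a given hub in $N$ steps is therefore at most $2L$. By Markov's inequality, there are more than $4L$ visits with probability at most $1/2$. By the strong Markov property, there are more than $16L^2$ with probability at most $2^{-4L}$. So, except with probability $N^{-2}$, no hub is visited more than $16L^2$ times in any of the $K$ epochs. Fix such a backbone walk.

Let $Y_{t,a}$ be the view of gadget $a$ in epoch $t$. Let $M_t$ consist of the observer's state and the step count at the end of that epoch, both frozen at step $T$. Define $M_0$ in the same way after the initial stretch. By Lemma 6, the hypotheses of Lemma 5 hold with $s=S+2L+1$.

Let $O_a$ be the event that $e_a$ is output, so that $\sum_aP(O_a)\le k$. Given that gadget $a$ is planted, $M_K$ has law $P_a$. By (4) and Lemma 5, the expected fraction of output edges that are planted special edges is
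$$\frac\phi k\sum_aP_a(O_a)\le2\phi+\frac{2\phi}k\sum_aH^2(P,P_a)=\frac{2kL^2}N+O\big(L^2K(s/N)^\rho\big).$$

On typical outcomes, these are the only acceptable edges. Remove the conditioning, and use $k\le S$ and $N\le n\le NL^{O(1)}$. We obtain
$$\mathbb E[f_k(T);\text{typical}]=\widetilde O\big((1+T/n)(S/n)^\rho\big).$$
Typical outcomes have probability at least $1/2$, so some typical graph satisfies the stated bound. By Lemma 3 it belongs to $\mathcal G_n(c_0)$. ■

## Appendix B: Proof of performance of the ranking algorithms

Fix $G\in\mathcal G_n(c)$. After $l\,t_{mix}$ steps, the distance from stationarity is at most $2^{-l}$ [3, Sec. 4.5]. After $\tau$ or more steps it is therefore at most $n^{-2}$.

*Lemma 7:* The endpoints of every edge can be named $i,j$ so that a return path from $i$ contains $j$ or has length greater than $\tau$ with probability at most $2p_{ij}+\widetilde O(1/n)$. □

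*Proof:* Name the endpoints so that a stationary walk meets $j$ before $i$ with probability at least $1/2$. Start a walk from $i$ at time 0.

Let $E_1$ be the event that it visits $j$ by time $\tau$ and before returning to $i$. Let $E_2$ be the event that it visits neither node at times $1,\dots,\tau$. The event in the lemma is the disjoint union of $E_1$ and $E_2$.

Given $E_2$, the position at time $2\tau$ is within $n^{-2}$ of stationary. From then on, the walk meets $j$ before $i$ with conditional probability at least $1/2-n^{-2}$. In that case the first return path contains $j$, unless $i$ was visited between times $\tau$ and $2\tau$. Such a visit has unconditional probability at most $\tau(\pi_i+n^{-2})=\widetilde O(1/n)$. Thus
$$p_{ij}\ge\mathbb P(E_1)+\tfrac12\mathbb P(E_2)-\widetilde O(1/n),$$
which proves the lemma. ■

*Proof of Theorem 2:* The list and the retained edges, with their counters, occupy $O((B+k)\log n)$ bits. Since $\ell_i\le\lceil\Delta\ln(1/\sigma)\rceil$, a trial lasts fewer than
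$$\tau_1=1+\tau\lceil\Delta\ln(1/\sigma)\rceil=\widetilde O(1)$$
steps. Open trials therefore need $\widetilde O(1)$ bits. For large enough $c'$, all this fits in $S$ bits, and $B\ge\max\{k,\,10\tau_1\log n\}$.

*Verification.* From any start, step $\tau+1$ crosses a given edge in a given direction with probability at least $1/(2n\Delta^2)$. A window of $T_0$ steps thus contains such a crossing except with probability $n^{-10}$. In particular, verification sees $\ell$ complete return paths from a given node except with probability $(\ell+1)n^{-10}$.

These paths are independent by the strong Markov property, and $p_{ij}\ge1/\Delta$. By Chernoff's bound, the relative error of an estimate exceeds $\epsilon$ with probability at most $2n^{-10}$. Each algorithm verifies $\widetilde O(n)$ edges in total. With probability at least $1-n^{-8}$, all estimates therefore have relative error at most $\epsilon$, and Scan collects every edge.

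*Scan.* There are $\widetilde O(n/S)$ groups, each taking $\widetilde O(n)$ steps. Since $(1+\epsilon)/(1-\epsilon)\le\alpha$, all output edges are acceptable. This proves the theorem when $\rho_*=1$.

*ScreenAndVerify.* Let $\alpha>2$. There are $\widetilde O((n/S)^{2/\alpha})$ rounds, each taking $\widetilde O(n)$ steps. Let $G^*$ be the $k$th smallest edge conductance. Some threshold satisfies
$$(1-4\epsilon)\alpha G^*\le\Gamma\le(1-2\epsilon)\alpha G^*.$$
Consider the rounds with this threshold. It suffices to verify $k$ distinct edges of conductance at most $\Gamma$. Every output edge then has conductance at most $\Gamma(1+\epsilon)/(1-\epsilon)\le\alpha G^*$.

Call an edge *heavy* if its conductance exceeds $\Gamma$. Given the past, a trial of a heavy edge passes with probability at most $\sigma$. Split the starting times in a round into residue classes modulo $\tau_1$. Trials in one class do not overlap. The number of heavy passes in a class is therefore dominated by a binomial variable of mean at most
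$$2T_0\sigma/\tau_1=B/(6\tau_1).$$
It exceeds $B/\tau_1$ with probability at most $2^{-B/\tau_1}\le n^{-10}$. Except with probability $n^{-8}$, no round has more than $B$ heavy passes.

If a list ever fills, it then contains at least $B\ge k$ edges that are not heavy, and we are done. Otherwise every passing edge is verified. It remains to show that each of the $k$ edges of smallest conductance passes in some round with high probability.

Take such an edge and orient it as in Lemma 7. Each round opens a trial by a move $j\to i$ with conditional probability at least $1/2$. If $d_i\le\Gamma$, that trial passes. Otherwise put
$$y=\frac{\Gamma}{d_i}<1,\qquad\omega=\frac{2+\epsilon}{(1-4\epsilon)\alpha}=\frac2\alpha+O(\epsilon)<1.$$
By (1) and Lemma 7, each return path fails with probability at most $(2+\epsilon)G^*/d_i\le\omega y$. Concavity gives $1-\omega y\ge(1-y)^\omega$. By the minimality of $\ell_i$, the trial passes with probability at least
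$$(1-\omega y)^{\ell_i}\ge(1-\omega)(1-y)^{\omega(\ell_i-1)}\ge(1-\omega)\sigma^\omega=\Omega(\sigma^{2/\alpha}).$$
The last step uses $\epsilon\log(1/\sigma)=O(1)$.

The edge therefore fails in all $\lceil\sigma^{-2/\alpha}\log^2n\rceil$ rounds with probability $e^{-\Omega(\log^2n)}$. A union bound over the $k$ edges completes the proof. ■
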